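\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\begin{document}

\title{\bf Replicate-balanced random imputation:\\ when can imputed survey data be treated as observed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Survey files are often released with one imputed value per missing item and with replicate weights. Standard errors that treat the imputed values as observed are then usually too small. We show that the choice of the donors alone can remove this defect. We consider regression imputation with bounded covariates and weights, i.i.d.\ errors with finite Fisher information, and replicates that cut across the covariates. If the effective number of replicates is $o(n)$, where $n$ is the sample size, one donor imputation reproduces to first order both the fully efficient estimator and its imputation-adjusted replicates. This holds for each parameter in a large class, including domain totals and the distribution function, and the imputer need not know the parameter. For negligible sampling fractions, the naive confidence intervals inherit the validity of complete-data intervals. Under simple random sampling and uniform response, the condition $o(n)$ is necessary to reproduce the replicates, for every replication scheme and every imputation rule. In that setting, with multiplier bootstrap weights, it is also necessary for valid intervals.
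\end{abstract}

\section{Introduction}

Statistical agencies usually treat item non-response by single imputation, because the users of a survey want one rectangular file which they can analyze with standard software. Many files also carry bootstrap, half-sample or jackknife weights, from which the software computes standard errors. Imputation then raises two difficulties. A random draw of donors makes the estimators more variable. Moreover, the naive variance estimator, which handles imputed values as real ones, overlooks the information lost through non-response (Rubin, 1987; Rao and Shao, 1992).

Balanced random imputation (Chauvet et al., 2011) addresses the first difficulty. Chauvet and Do Paco (2016) give a version which removes the imputation variance of an estimated total and aims at preserving the distribution function for secondary analysts. They leave open the estimation of the variance of the imputed distribution function. In a related model, Gelein and Chauvet (2018) derive a variance estimator for the total, and describe the asymptotic study of balanced imputation as an open problem.

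The usual remedies for the second difficulty require more than the imputed file. One may release several values per non-respondent, as in multiple imputation (Rubin, 1987) and fractional imputation (Kim and Fuller, 2004). One may adjust or redo the imputation in each replicate (Rao and Shao, 1992; Shao and Sitter, 1996), which requires the response flags and the imputation procedure. One may also apply a complete-data formula to pseudo-values built for the parameter at hand (Kim, 2001; Kim and Rao, 2009). Two devices are closer to our purpose. Cohen (1996) inflates the spread of the imputed values so that the usual formula fits a mean, but this distorts the distribution. When the replicates are disjoint random groups, one can impute each group separately (see Shao and Tang, 2011), but this is not available for overlapping replicates.

We ask whether one set of donors can be correct for the full sample and for a given set of overlapping replicates at once. The answer depends on the effective number of replicates $R_e$, a spectral quantity which never exceeds their actual number $R$. We obtain three results.
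\begin{itemize}
\item Consider the regression model of Chauvet and Do Paco (2016), with errors of finite Fisher information and replicates that cut across the covariates. If $R_e=o(n)$, one donor imputation gives asymptotically the fully efficient estimator and the correctly adjusted replicates, for every parameter in an infinite-dimensional class (Theorem~\ref{thm1}). If the sampling fraction is negligible and the replication method is valid for complete data, the naive intervals are valid. In particular, the imputed distribution function needs no special variance estimator.
\item Under simple random sampling and uniform response, no imputation rule reproduces the adjusted replicates of the distribution function unless $R_e=o(n)$. This holds for arbitrary replicate weights (Theorem~\ref{thm2}).
\item In the same setting, with a negligible sampling fraction and $R\to\infty$ multiplier bootstrap replicates, the naive intervals can be made valid for all non-degenerate parameters in the class if and only if $R=o(n)$. Otherwise, with half of the units responding, the worst-case asymptotic coverage of a nominal 95\% interval is below 84\% for every imputation rule (Theorem~\ref{thm3}).
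\end{itemize}
To our knowledge, neither such an imputation method nor the two converse results have appeared before.

Section~\ref{sec:frame} sets out the framework and defines $R_e$. Section~\ref{sec:est} presents the model, the assumptions and the pseudo-values which serve as a benchmark. Section~\ref{sec:bal} contains the method, a small example and the theorems. Section~\ref{sec:final} discusses the limits of the results. All proofs are in the Appendix.

\section{Finite population framework}\label{sec:frame}

\subsection{Notation}

A sample $S$ of size $n$ is drawn from a population $U$ of size $N$. Unit $k$ has sampling weight $d_k$, and we put $w_k=nd_k/N$. For any variable $h=(h_k)$, the population mean and its estimator are
\[
\theta_N(h)=\frac1N\sum_{k\in U}h_k,\qquad \hat\theta(h)=\frac1n\sum_{k\in S}w_kh_k .
\]
Limits are taken along a sequence of populations and samples with $n\to\infty$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\Phi$ for the standard normal distribution function, and $C$ for constants that may change from line to line.

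\subsection{Replicate weights}

The file contains the replicate weights $d_k(1+\xi_{kb})$, $b=1,\ldots,R$, which give the estimates $\hat\theta^{(b)}(h)$. For known constants $c_b>0$, the variance estimator is
\begin{equation}\label{V}
\hat V(h)=\sum_{b=1}^Rc_b\{\hat\theta^{(b)}(h)-\hat\theta(h)\}^2=\frac1{n^2}\Big\|\sum_{k\in S}w_kh_ka_k\Big\|^2,
\qquad a_k=(c_b^{1/2}\xi_{kb})_{b\le R}.
\end{equation}
Thus $\hat V^{1/2}$ is a seminorm. For the usual methods, $\|a_k\|$ is of order one. Let $A$ be the $R\times n$ matrix with columns $a_k$, and let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $A^\top A$. The \emph{effective number of replicates} is
\begin{equation}
R_e=\sum_{i=1}^n\frac{\lambda_i}{1+\lambda_i}\le\min(R,n).
\end{equation}
To treat the full sample together with the replicates, we put $\bar a_k=(1,a_k^\top)^\top$.

\section{Imputed estimators}\label{sec:est}

\subsection{Imputation model}

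Let $r_k$ be the response indicator for the item $y$. The sample splits into a set $S_r$ of $n_r$ respondents and a set $S_m$ of non-respondents. As in Chauvet and Do Paco (2016), the imputation model is
\begin{equation}\label{model}
y_k=z_k^\top\beta+v_k^{1/2}\epsilon_k,
\end{equation}
where $z_k\in\mathbb R^q$ and $v_k>0$ are known on the sample. We put $u_k=z_k/v_k^{1/2}$, and we denote by $\omega_k$ an imputation weight, scaled to be of order one.

The vector $x_k$, of fixed dimension, collects $w_k,\omega_k,v_k,z_k,u_k,r_k$ and any other fully observed variables. The corresponding coordinates of a generic point $x$ are written $w,\omega,v,z,u,r$. We denote by $P_n$ the unweighted empirical distribution of $(x_k)_{k\in S}$, and we write $P_n\rho=\int\rho\,dP_n$. Let $\cD$ be the information made of $(x_k)_{k\in U}$, the sample and the replicate weights.

\subsection{Imputation mechanism}

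Put $\hat\omega=P_n(r\omega)$, $\hat u=P_n(r\omega u)/\hat\omega$ and $\hat J=P_n(r\omega uu^\top)$. The estimated coefficient, the observed residuals and the usual donor probabilities are
\[
\hat B=\hat J^{-1}\frac1n\sum_{l\in S_r}\frac{\omega_lz_ly_l}{v_l},\qquad
e_l=\frac{y_l-z_l^\top\hat B}{v_l^{1/2}},\qquad \tilde\omega_l=\frac{\omega_l}{n\hat\omega}\qquad(l\in S_r).
\]
Any convention may be used when $\hat J$ is singular, an event whose probability will tend to zero. Each $k\in S_m$ receives one donor $l(k)\in S_r$, and its imputed value is
\begin{equation}\label{imp}
y_k^*=z_k^\top\hat B+v_k^{1/2}e_{l(k)}.
\end{equation}
For a respondent we put $y_k^*=y_k$. When $z_k=v_k=1$, this is hot-deck imputation.

An analyst is interested in the population mean $\theta_N(g)$ of $g(x_k,y_k)$. With $g_k^*=g(x_k,y_k^*)$, the imputed estimator is $\hat\theta(g^*)$ and the naive variance estimator is $\hat V(g^*)$. The fully efficient fractional estimator (Kim and Fuller, 2004) uses all the donors and has no imputation variance:
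\[
\hat\theta_{FE}(g)=\frac1n\sum_{k\in S_r}w_kg(x_k,y_k)+\frac1n\sum_{k\in S_m}w_k\sum_{l\in S_r}\tilde\omega_l\,g(x_k,z_k^\top\hat B+v_k^{1/2}e_l).
\]

\subsection{Assumptions and pseudo-values}

We use three assumptions.
\begin{itemize}
\item[] H1: The $x_k$, $k\in U$, lie in a fixed compact set on which $w$, $\omega$ and $v$ are positive. The distribution $P_n$ converges weakly in probability to a fixed law $P$, and $J=P(r\omega uu^\top)$ is invertible.
\item[] H2: The $\epsilon_k$ are i.i.d.\ and independent of $\cD$. Their law $F_\epsilon$ is fixed, with mean zero, finite variance and a density $f$. The function $\sqrt f$ is absolutely continuous with a square-integrable derivative.
\item[] H3: We have $\max_k\|a_k\|\le C$ and, for every polynomial $\rho$,
\[
\Big\|\sum_{k\in S}\rho(x_k)a_k\Big\|^2=O_P(n),\qquad
\Big\|\sum_{k\in S}\{\rho(x_k)-P_n\rho\}a_ka_k^\top\Big\|_F^2=O_P(n).
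\]
\end{itemize}
Assumption (H1) excludes extreme weights and covariates. Under (H2), the design is non-informative, the data are missing at random, and the score $s=-f'/f$ has a finite variance. In (H3), the first order of magnitude says that estimated variances of covariate means are $O_P(1/n)$. The second is what we mean by replicates that cut across the covariates. Here are two cases in which it holds, whatever the value of $R$.

\begin{prop}\label{prop1}
Assumption (H3) holds in each of the following cases.

(i) The $x_k$, $k\in S$, are bounded, i.i.d.\ and independent of $A$, the norms $\|a_k\|$ are bounded, and $\sum_ka_k=0$.

(ii) The $x_k$ are bounded and $c_b=1/R$. Given the sample and the $x_k$, the $R$ replicates are i.i.d., the $\xi_{kb}$ are bounded with mean $0$ and variance $1$, and the covariance matrices of $(\xi_{kb})_k$ and of $(\xi_{kb}^2)_k$ have bounded spectral norms.
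\end{prop}

Case (ii) includes random half-samples in a stratified design with two primary units of bounded size per stratum, with unequal weights and any response pattern.

The parameters are described by the linear span $\cG$ of the Borel functions $g(x,y)$ which
\begin{itemize}
\item are non-decreasing in $y$,
\item are continuous almost everywhere for the product of $P$ and the Lebesgue measure,
\item satisfy $|g(x,y)|\le C(1+|y|^a)$ for some $a\ge0$ with $E|\epsilon|^{2a}<\infty$.
\end{itemize}
This class contains $y$, the products $z_iy$ and the indicators $1(y\le t)$. It also contains their restrictions to any domain whose boundary has $P$-measure zero.

Fix $g\in\cG$. Let $m_g(x)=E\,g(x,z^\top\beta+v^{1/2}\epsilon)$ and
\[
G(x,e)=w\{g(x,z^\top\beta+v^{1/2}e)-m_g(x)\},\qquad \dot G(x)=E\{G(x,\epsilon)s(\epsilon)\}.
\]
Let $\bar\omega$ and $\bar u$ be the limits of $\hat\omega$ and $\hat u$. We define two vectors, with coordinates indexed by $0,\ldots,q$:
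\begin{equation}\label{kappa}
\gamma_k=r_k\omega_k\begin{pmatrix}1\\u_k\end{pmatrix},\qquad
\kappa(x,e)=(1-r)\begin{pmatrix}G(x,e)/\bar\omega\\ e\,\dot G(x)J^{-1}(u-\bar u)\end{pmatrix}.
\end{equation}
In the manner of Kim and Rao (2009), the pseudo-values are
\begin{equation}\label{pseudo}
\ell_k=r_kg(x_k,y_k)+(1-r_k)m_g(x_k)+\frac{\Psi_k}{w_k},\qquad \Psi_k=\gamma_k^\top\int\kappa(x,\epsilon_k)\,dP(x).
\end{equation}
The term $\Psi_k$ is the influence of a respondent on the imputed values, as a donor and through $\hat B$. We shall see that $\hat\theta(\ell)$ is the linearization of $\hat\theta_{FE}(g)$. Hence $\hat V(\ell)$ is the variance estimator that accounts for non-response, and we call the $\hat\theta^{(b)}(\ell)$ the adjusted replicates. An analyst who only has the imputed file cannot compute them.

\section{Replicate-balanced random imputation}\label{sec:bal}

\subsection{Motivation}

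Let $G_{kl}=w_k\{g(x_k,z_k^\top\hat B+v_k^{1/2}e_l)-m_g(x_k)\}$. The imputed file behaves like the file of pseudo-values, in the full sample and in the replicates, if
\begin{equation}\label{bal}
\sum_{k\in S}\bar a_kw_k(g_k^*-\ell_k)=\sum_{k\in S_m}\bar a_kG_{k,l(k)}-\sum_{l\in S_r}\bar a_l\Psi_l=o_P(\sqrt n)
\end{equation}
in Euclidean norm. The first coordinate is a balancing equation of the usual kind. The other $R$ coordinates ask the non-respondents of each replicate to imitate the chance fluctuation of the respondents of that replicate.

Balancing around the usual probabilities $\tilde\omega_l$ does not create this imitation, so we first modify the probabilities. We regress functions of the respondents' residuals on the replicate weights, and we tilt the donor distribution of each non-respondent towards its fitted values. These fitted values are typically of order $(R_e/n)^{1/2}$, so the tilt is small when $R_e=o(n)$. The donors are then drawn in a balanced way.

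\subsection{The imputation procedure}\label{ssec:method}

Put $\eta=(1+R_e)/n$ and $K=\max\{2,\lceil\log(1/\eta)\rceil\}$. We use the functions
\[
\varphi_0(e)=K\tanh(e/K),\qquad \varphi_j(e)=(\tanh e)^j\quad(j\ge1),\qquad \chi(t)=K^{-4}\tanh(K^4t),
\]
and we write $\varphi=(\varphi_1,\ldots,\varphi_K)^\top$. Let $\Theta_1,\Theta_2,\ldots$ be a fixed enumeration of the monomials in the hyperbolic tangents of the coordinates of $(x,e)$. The procedure has four steps.

\begin{enumerate}
\item Compute the orthogonal projector $H$ onto the span of the eigenvectors of $A^\top A$ with eigenvalue at least $\eta^{-1/2}$.

\item Consider the $K+q$ pairs $(i,j)$ of the form $(0,j)$ with $1\le j\le K$, or $(i,0)$ with $1\le i\le q$. For the vector $e=(e_l)_{l\in S_r}$, define the fitted values
\[
L_k^{ij}(e)=\sum_{l\in S_r}H_{kl}\gamma_{li}\Big\{\varphi_j(e_l)-\frac1{n_r}\sum_{l'\in S_r}\varphi_j(e_{l'})\Big\},\qquad k\in S.
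\]
Draw $n$ independent uniform permutations $\sigma_1,\ldots,\sigma_n$ of the coordinates of $e$, and put
\begin{equation}\label{tau}
\tau_k^{ij}=\chi\{L_k^{ij}(e)\}-\frac1n\sum_{m=1}^n\chi\{L_k^{ij}(\sigma_me)\}.
\end{equation}
The function $\chi$ caps the fitted values, and the second term removes the bias due to capping. Write $\tau_k=(\tau_k^{0j})_{1\le j\le K}$ and $\tilde\tau_k=(\tau_k^{i0})_{1\le i\le q}$.

\item Under the weights $\tilde\omega_l$, let $\hat\mu$ and $\hat\Gamma$ be the mean and the covariance matrix of $\varphi(e_l)$, and let $\hat D$ be the mean of $\varphi'(e_l)$. With $\hat W=(\hat\Gamma+K^{-1}I)^{-1}$, the donor probabilities are
\begin{equation}\label{psi}
\psi_{kl}=\tilde\omega_l\Big[1+\{\varphi(e_l)-\hat\mu\}^\top\hat W\big\{\tau_k/\hat\omega+\hat D\,(u_k-\hat u)^\top\hat J^{-1}\tilde\tau_k\big\}\Big].
\end{equation}
They sum to one over $l$. If some square bracket falls outside $[0,2]$, take $\psi_{kl}=\tilde\omega_l$ for all $k,l$.

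\item Let $m_0$ be the smallest power of two with $m_0\ge K$. Independently for each $k\in S_m$, draw $m_0$ candidate donors with replacement from $(\psi_{kl})_l$. Then halve all the lists repeatedly, as follows, until one donor $l(k)$ is left in each. Split every list into pairs. To the $i$-th pair overall, say $(l,l')$ in the list of $k$, attach the vector
\begin{equation}\label{vec}
\frac1{\sqrt2}\begin{pmatrix}\mathbf 1_i\\ \nu^{-1}\,\bar a_k\otimes\Delta_i\end{pmatrix},\qquad
\Delta_i=\big(\Theta_j(x_k,e_l)-\Theta_j(x_k,e_{l'})\big)_{j\le K},
\end{equation}
where $\mathbf 1_i$ is the $i$-th coordinate vector and $\nu=2\sqrt K\max_k\|\bar a_k\|$. Sign these vectors by the Gram--Schmidt walk (Appendix~\ref{app:gs}). Keep $l$ if the sign is $+1$, and $l'$ otherwise.
\end{enumerate}

The procedure uses a polynomial number of operations. It involves neither $g$ nor any unknown quantity, and it leaves all the weights unchanged. Step~4 combines known ideas: repeated balanced halving, as in kernel thinning (Dwivedi and Mackey, 2024), and the identity block by which Harshaw et al.\ (2024) protect the variables that are not balanced.

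\subsection{An illustration of the balancing equations}

Table~\ref{tab} shows eight equally weighted units, of which four respond, and three half-sample replicates with $c_b=1/3$. Each of the two imputed files uses every donor once. Both are therefore exactly balanced for the total, and they have the same distribution function and the same mean, equal to $5$.

\begin{table}[h]
\centering
\caption{Two exactly balanced hot-deck imputations}\label{tab}
\begin{tabular}{|c||cccc|cccc|}
\hline
Unit $k$&1&2&3&4&5&6&7&8\\ \hline
$\xi_{k1}$&$1$&$1$&$-1$&$-1$&$-1$&$-1$&$1$&$1$\\
$\xi_{k2}$&$1$&$-1$&$1$&$-1$&$-1$&$1$&$-1$&$1$\\
$\xi_{k3}$&$1$&$-1$&$-1$&$1$&$-1$&$1$&$1$&$-1$\\ \hline
$y_k$&1&3&7&9&&&&\\
File I&1&3&7&9&1&3&7&9\\
File II&1&3&7&9&9&7&3&1\\ \hline
\end{tabular}
\end{table}

The respondent means in the three half-samples are $2$, $4$ and $5$, so the adjusted variance estimate is $10/3$. With File~I, all the naive replicates equal $5$ and the naive variance estimate is $0$. With File~II, they equal $2$, $4$ and $5$, and the naive estimate is $10/3$. The allocation of the donors can thus correct the standard error without changing the estimate. File~II was built by hand for one parameter, whereas the procedure above must serve all of $\cG$.

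\subsection{Properties of replicate-balanced imputation}

\begin{thm}\label{thm1}
Suppose that model \eqref{model} and (H1)--(H3) hold, and that $R_e/n\to0$ in probability. Under the procedure of Section~\ref{ssec:method}, for every $g\in\cG$,
\begin{align}
\hat\theta(g^*)&=\hat\theta_{FE}(g)+o_P(n^{-1/2})=\hat\theta(\ell)+o_P(n^{-1/2}),\label{res1}\\
\hat V(g^*-\ell)&=o_P(n^{-1}).\label{res2}
\end{align}
\end{thm}

By \eqref{res1}, the randomness of the imputation is asymptotically negligible for each parameter. By \eqref{res2}, the naive replicates agree with the adjusted ones in the weighted mean square of \eqref{V}.

\begin{cor}\label{cor1}
Suppose in addition that $n/N\to0$. Suppose also that the complete-data method works for the variable $\ell$, in the sense that $\{n\hat V(\ell)\}^{-1}=O_P(1)$ and that $\{\hat\theta(\ell)-\theta_N(\ell)\}/\hat V^{1/2}(\ell)$ has a limiting distribution. Then $\hat V(g^*)/\hat V(\ell)\to1$ in probability, and
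\[
\{\hat\theta(g^*)-\theta_N(g)\}/\hat V^{1/2}(g^*)
\]
has the same limiting distribution.
\end{cor}

The limit is typically normal if $R\to\infty$, and a Student distribution if $R$ is fixed. Theorem~\ref{thm1} also applies to a function of finitely many means which is twice continuously differentiable near their limit. Since $\hat V(\ell)=O_P(1)$, the estimate and its linearized standard error then differ by $o_P(n^{-1/2})$ from those computed on the pseudo-values. This covers regression coefficients, and the imputed distribution function in its ratio form $\hat F_I(t)=\hat\theta(g^*)/\hat\theta(1)$ with $g=1(y\le t)$.

\subsection{Necessity of the condition on the replicates}

The condition on $R_e$ is needed even in the simplest case, which we call the \emph{uniform setting}. The sample is a simple random sample, numbered $1,\ldots,n$. We have $z_k=v_k=\omega_k=1$, and there are no other covariates. The $y_k$ are i.i.d.\ with a distribution function $F$ for which (H2) holds. The units respond independently of each other and of everything else, with a fixed probability $p\in(0,1)$. For $g=1(y\le t)$, formula \eqref{pseudo} becomes
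\begin{equation}\label{simple}
\ell_k=F(t)+r_k\{1(y_k\le t)-F(t)\}/p .
\end{equation}
An \emph{imputation rule} is any way, possibly random, of computing real values $y_k^*$, $k\in S_m$, from the observed data and the replicate weights. It need not use donors.

\begin{thm}\label{thm2}
In the uniform setting, let the $a_k$ be arbitrary non-random vectors. If some imputation rule satisfies \eqref{res2} for every function $g=1(y\le t)$, then $R_e/n\to0$.
\end{thm}

Suppose that the $\|a_k\|$ are bounded and that the replicates preserve the sum of the weights. In the uniform setting, Proposition~\ref{prop1}(i) and the two theorems then show that the adjusted replicates can be reproduced for all $g\in\cG$ if and only if $R_e=o(n)$.

A rule could conceivably give valid intervals without reproducing the replicates. For the bootstrap, this gains nothing. We consider the multiplier bootstrap
\begin{equation}\label{boot}
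c_b=1/R,\qquad \xi_{kb}=\zeta_{kb}-\frac1n\sum_{l\in S}\zeta_{lb},
\end{equation}
where the $\zeta_{kb}$ are i.i.d.\ and independent of the data, with a fixed bounded law of mean $0$ and variance $1$. The naive interval is $\hat\theta(g^*)\pm c_\alpha\hat V^{1/2}(g^*)$, where $c_\alpha=\Phi^{-1}(1-\alpha/2)$.

\begin{thm}\label{thm3}
Consider the uniform setting with the weights \eqref{boot}, where $n/N\to0$ and $R\to\infty$.

(i) If $R/n\to0$, then under the procedure of Section~\ref{ssec:method} the probability that the naive interval covers $\theta_N(g)$ tends to $1-\alpha$, for every $F$ satisfying (H2) and every $g\in\cG$ with $\Var(\ell_k)>0$.

(ii) If $\limsup R/n>0$, then for every imputation rule and every $\varepsilon>0$ there are a fixed $F$ satisfying (H2) and a fixed $t$ with $0<F(t)<1$ such that, for $g=1(y\le t)$,
\[
\liminf_{n\to\infty}\Pr\big\{|\hat\theta(g^*)-\theta_N(g)|\le c_\alpha\hat V^{1/2}(g^*)\big\}\le2\Phi(c_\alpha\sqrt p)-1+\varepsilon .
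\]
\end{thm}

The quantity $2\Phi(c_\alpha\sqrt p)-1$ is the coverage obtained by attaching the full-response standard error to the respondent mean. It is about $0.834$ for $\alpha=0.05$ and $p=1/2$. Thus the naive interval can be corrected completely when $R=o(n)$, and in the worst case not at all when $R$ is any fixed fraction of $n$.

\section{Final remarks}\label{sec:final}

Under (H1)--(H3), and with $o(n)$ effective replicates, one column of imputed values can carry both the fully efficient estimates and the variance due to non-response. This order is sharp in the uniform setting.

The results have limits. They hold for each fixed parameter, and we do not claim uniformity over $\cG$, nor have we treated intervals for quantiles. The intervals require a negligible sampling fraction. Assumption (H2) excludes errors correlated within clusters, and (H3) may fail when the replicates are built from large primary units that differ in their covariates. The tuning constants were chosen to simplify the proofs, and we have not studied the finite-sample behaviour of the method. The joint imputation of several items is a natural next problem.

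\section*{References}
\begin{description}
\item Bansal, N., Dadush, D., Garg, S., and Lovett, S. (2017). The Gram--Schmidt walk: a cure for the Banaszczyk blues. arXiv:1708.01079.
\item Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. \emph{Constructive Approximation}, {\bf 28}, 253--263.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chauvet, G., Deville, J.-C., and Haziza, D. (2011). On balanced random imputation in surveys. \emph{Biometrika}, {\bf 98}, 459--471.
\item Chauvet, G., and Do Paco, W. (2016). Exact balanced random imputation for sample survey data. arXiv:1608.04867.
\item Cohen, M. P. (1996). A new approach to imputation. \emph{Proceedings of the Survey Research Methods Section, American Statistical Association}.
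\item Dwivedi, R., and Mackey, L. (2024). Kernel thinning. \emph{Journal of Machine Learning Research}, {\bf 25}.
\item Gelein, B., and Chauvet, G. (2018). Preserving the distribution function in surveys in case of imputation for zero inflated data. arXiv:1809.08872.
\item Harshaw, C., S\"avje, F., Spielman, D. A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{Journal of the American Statistical Association}, {\bf 119}, 2934--2946.
\item Kim, J. K. (2001). Variance estimation after imputation. \emph{Survey Methodology}, {\bf 27}, 75--83.
\item Kim, J. K., and Fuller, W. A. (2004). Fractional hot deck imputation. \emph{Biometrika}, {\bf 91}, 559--578.
\item Kim, J. K., and Rao, J. N. K. (2009). A unified approach to linearization variance estimation from survey data after imputation for item nonresponse. \emph{Biometrika}, {\bf 96}, 917--932.
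\item Rao, J. N. K., and Shao, J. (1992). Jackknife variance estimation with survey data under hot deck imputation. \emph{Biometrika}, {\bf 79}, 811--822.
\item Rubin, D. B. (1987). \emph{Multiple Imputation for Nonresponse in Surveys}. Wiley.
\item Shao, J., and Sitter, R. R. (1996). Bootstrap for imputed survey data. \emph{Journal of the American Statistical Association}, {\bf 91}, 1278--1288.
\item Shao, J., and Tang, Q. (2011). Random group variance estimators for survey data with random hot deck imputation. \emph{Journal of Official Statistics}, {\bf 27}, 507--526.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{description}

\appendix

\section{The Gram--Schmidt walk and the selection of donors}\label{app:gs}

We use Theorem~1.3 of Bansal et al.\ (2017). Given vectors $b_i$ of norm at most one, their polynomial-time algorithm returns random signs $\varsigma_i$ such that $Y=\sum_i\varsigma_ib_i$ satisfies $E\exp(h^\top Y)\le\exp(20\|h\|^2)$ for all $h$. In particular,
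\begin{equation}\label{gs}
EY=0,\qquad E(h^\top Y)^2\le40\|h\|^2 .
\end{equation}
Let $E_I$ be the expectation over Step~4, given everything else. For an array $h=(h_{kl})$, put
\[
Z(h)=\sum_{k\in S_m}\bar a_k\Big(h_{k,l(k)}-\sum_l\psi_{kl}h_{kl}\Big).
\]

\begin{lem}\label{lem:round}
If $\max_k\|a_k\|\le C$, then $E_I\|Z(h)\|^2\le C\sum_{k,l}\psi_{kl}h_{kl}^2$. If moreover $h_{kl}=\Theta_j(x_k,e_l)$ with $j\le K$, then $E_I\|Z(h)\|^2\le Cn(K^{-1}+K\eta)$.
\end{lem}

\begin{proof}
Let $Z_m$ be defined as $Z(h)$, with $h_{k,l(k)}$ replaced by the average of $h_{kl}$ over the list of $k$ when it has length $m$. By independence, $E_I\|Z_{m_0}\|^2\le CK^{-1}\sum\psi_{kl}h_{kl}^2$. A halving gives
\[
Z_{m/2}-Z_m=Y_m/m,\qquad Y_m=\sum_i\varsigma_i\,\bar a_k(h_{kl}-h_{kl'}),
\]
where $(k,l,l')$ describes the $i$-th pair. The vectors \eqref{vec} have norm at most one. By \eqref{gs} applied to their first block, given the current lists the signs have mean zero and covariance matrix at most $80I$. Hence the list averages of any array are martingales, and the increments of $Z_m$ are orthogonal.

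The conditional second moment of $Y_m$ is at most $C$ times the sum of $h_{kl}^2$ over the current lists. The martingale property for the array $h^2$ gives $E_I\|Y_m\|^2\le Cm\sum\psi_{kl}h_{kl}^2$. Dividing by $m^2$ and summing over $m=2,4,\ldots,m_0$ proves the first bound.

For $h=\Theta_j$, the second block of \eqref{vec} shows that $Y_m$ has second moment at most $80\nu^2\le CK$ in every unit direction. In the direction $(0,y^\top)^\top$, where $y$ is a unit eigenvector of $AA^\top$ with eigenvalue $\lambda$, the first block also gives the bound $Cm\lambda$. Summing over these directions and the first coordinate,
\[
E_I\|Y_m\|^2\le CKm\Big\{1+\sum_i\min(1,\lambda_i)\Big\}\le CKm\eta n .
\]
The second bound follows by the same summation over $m$.
\end{proof}

\section{Proof of Proposition~\ref{prop1}}

In case (i), put $\rho_k=\rho(x_k)-E\rho(x_k)$. Then $\sum_k\rho(x_k)a_k=\sum_k\rho_ka_k$. Given $A$, this sum and $\sum_k\rho_ka_ka_k^\top$ have independent, centred and bounded terms, so their second moments are $O(n)$. Centring at $P_n\rho$ instead changes the second sum by $O_P(n^{-1/2})\|AA^\top\|_F=O_P(\sqrt n)$.

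In case (ii), let $\Sigma$ be the covariance matrix of $(\xi_{kb})_k$. The first quantity in (H3) has conditional mean at most $\|\Sigma\|\sum_k\rho(x_k)^2=O(n)$. Now put $\rho_k=\rho(x_k)-P_n\rho$, so that $\sum_k\rho_k=0$. The entries $R^{-1}\sum_k\rho_k\xi_{kb}\xi_{kb'}$ of the matrix in (H3) have mean zero. For $b=b'$, their variance is $O(n/R^2)$ by assumption. For $b\ne b'$, it equals $R^{-2}\sum_{k,l}\rho_k\rho_l\Sigma_{kl}^2$, which is at most $R^{-2}\|\Sigma\|^2\sum_k\rho_k^2$. We conclude by summing over the $R^2$ entries. \qed

\section{Proof of Theorem~\ref{thm1} and Corollary~\ref{cor1}}

By linearity, we may take for $g$ one of the functions that span $\cG$. Then $G$ is non-decreasing in $e$, and $|G(x,e)|\le\Omega(e)=C(1+|e|^a)$ with $E\Omega^2(\epsilon)<\infty$. By Fubini's theorem and dominated convergence, the map $x\mapsto G(x,\cdot)\in L^2(F_\epsilon)$ is bounded and $P$-a.e.\ continuous. So is $\dot G$, and so is $\kappa(\cdot,e)$ for almost every $e$.

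We have $\eta\to0$ and $K\to\infty$ in probability. We work on a $\cD$-measurable event of probability tending to one, on which $\eta$ is small and $\hat\omega$, $\hat J$ are close to their limits. There $n_r\ge n/C$, $\tilde\omega_l\le C/n$, and
\begin{equation}\label{delta}
\hat\delta=\hat B-\beta=\hat J^{-1}\frac1n\sum_{l\in S_r}\omega_lu_l\epsilon_l=O_P(n^{-1/2}).
\end{equation}
Moreover $e_l=\epsilon_l-u_l^\top\hat\delta$ and $G_{kl}=G\{x_k,\epsilon_l+(u_k-u_l)^\top\hat\delta\}$. Since $|\tau_k^{ij}|\le2K^{-4}$, $\|\varphi-\hat\mu\|\le2\sqrt K$, $\|\hat W\|\le K$ and $\|\hat D\|\le K^{3/2}$, the bracket in \eqref{psi} is $1+O(1/K)$. Formula \eqref{psi} is therefore the one in force. We often use the bound
\begin{equation}\label{crude}
\Big\|\sum_k\bar a_kh_k\Big\|\le C\sum_k|h_k|\le C\sqrt n\,\|h\| .
\end{equation}

\subsection{Linear terms}

A function $\rho(x)$ is identified with the vector $(\rho(x_k))_{k\in S}$.

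\begin{lem}\label{lem:H}
We have $\tr H\le2\eta n$, and $\|H\rho\|^2=O_P(\eta^{1/2}n)$ for every polynomial $\rho$. If $\rho$ is bounded and $P$-a.e.\ continuous, then
\[
n^{-1}\|A\rho\|,\qquad n^{-1/2}\|H\rho\|,\qquad n^{-1/2}\|A\diag(\rho)H-(P\rho)A\|_F
\]
tend to zero in probability.
\end{lem}

\begin{proof}
The definition of $H$ gives $\tr H\le2R_e$, $H\preceq\eta^{1/2}A^\top A$ and
\[
\|A(I-H)\|_F^2=\sum_{\lambda_i<\eta^{-1/2}}\lambda_i\le(1+\eta^{-1/2})R_e\le2\eta^{1/2}n .
\]
Let $\rho$ be a polynomial and $\rho_0=\rho-P_n\rho$. Then
\[
\|H\rho\|^2\le\eta^{1/2}\|A\rho\|^2,\qquad \|A\diag(\rho_0)H\|_F^2\le\eta^{1/2}\|A\diag(\rho_0)A^\top\|_F^2 .
\]
With (H3), $P_n\rho\to P\rho$ and $\|A\|_F^2\le Cn$, this proves the lemma for polynomials. Each of the three quantities is a seminorm in $\rho$, bounded by $C(P_n\rho^2+P\rho^2)^{1/2}$. Polynomials $\rho'$ are dense in $L^2(P)$, and $P_n(\rho-\rho')^2\to P(\rho-\rho')^2$ in probability by (H1). The general case follows.
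\end{proof}

\begin{lem}\label{lem:lin}
Let $\kappa_n(x,e)$ be $\cD$-measurable functions with $\int\kappa_n(x,e)\,dF_\epsilon(e)=0$, such that $\iint\|\kappa_n-\kappa\|^2dP_n\,dF_\epsilon\to0$ in probability. Then
\begin{align}
\frac1n\sum_{k,l\in S}\bar a_k\gamma_l^\top\kappa_n(x_k,\epsilon_l)&=\begin{pmatrix}\sum_l\Psi_l\\0\end{pmatrix}+o_P(\sqrt n),\label{lin1}\\
\sum_{k,l\in S}\bar a_kH_{kl}\gamma_l^\top\kappa_n(x_k,\epsilon_l)&=\begin{pmatrix}0\\\sum_la_l\Psi_l\end{pmatrix}+o_P(\sqrt n).\label{lin2}
\end{align}
\end{lem}

\begin{proof}
We treat one coordinate of $\kappa$ at a time. Given $\cD$, all the sums have independent centred terms indexed by $l$. Both $H$ and the matrix with entries $1/n$ have norm at most one. Replacing $\kappa_n$ by $\kappa$ thus causes an error with conditional second moment at most
\[
C\int\sum_k\|\bar a_k\|^2(\kappa_n-\kappa)^2(x_k,e)\,dF_\epsilon(e)=o_P(n).
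\]
Put $\rho_e=\kappa(\cdot,e)$. The remaining errors in \eqref{lin1} and \eqref{lin2} have conditional second moments at most, respectively,
\begin{gather*}
C\int\big\{n(P_n\rho_e-P\rho_e)^2+n^{-1}\|A\rho_e\|^2\big\}\,dF_\epsilon(e),\\
C\int\big\{\|H\rho_e\|^2+\|A\diag(\rho_e)H-(P\rho_e)A\|_F^2\big\}\,dF_\epsilon(e).
\end{gather*}
The integrands are $o_P(n)$ for almost every $e$, by (H1) and Lemma~\ref{lem:H}. They are bounded by $Cn\{\Omega^2(e)+e^2\}$, so both integrals are $o_P(n)$ by dominated convergence.
\end{proof}

\subsection{The effect of estimating the regression coefficient}

\begin{lem}\label{lem:shift}
Let $\Delta_{kl}=G_{kl}-G(x_k,\epsilon_l)$. With sums over $k\in S$ and $l\in S_r$,
\begin{gather}
\sum_k\Big\{\sum_l\tilde\omega_l\Delta_{kl}-\dot G(x_k)(u_k-\hat u)^\top\hat\delta\Big\}^2=o_P(1),\label{sh1}\\
\sum_k\Big(\sum_l\tilde\omega_l|\Delta_{kl}|\Big)^2=O_P(1),\qquad\sum_{k,l}\tilde\omega_l\Delta_{kl}^2=o_P(n).\label{sh2}
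\end{gather}
\end{lem}

\begin{proof}
Let $f_h=f(\cdot-h)$ and $h\to0$. By (H2), $\sqrt{f_h}-\sqrt f=hs\sqrt f/2+o(h)$ in $L^2(\mathbb R)$. Also $\Omega(\sqrt{f_h}-\sqrt f)\to0$ in $L^2(\mathbb R)$, because the tails of $\Omega^2f_h$ are uniformly small. Writing $f_h-f=(\sqrt{f_h}-\sqrt f)(\sqrt{f_h}+\sqrt f)$, we obtain the first of the relations
\begin{equation}\label{diff}
E\,G(x,\epsilon+h)=h\dot G(x)+o(h),\qquad E\{G(x,\epsilon+h)-G(x,\epsilon)\}^2=o(1),
\end{equation}
which both hold uniformly in $x$. For the second, the increment has a constant sign, so its absolute mean is $O(h)$, and it is dominated by $C\Omega(\epsilon)$.

Let $h_{kl}$ be $\cD$-measurable and uniformly $O(n^{-1/2})$. By \eqref{diff}, the sum
\begin{equation}\label{bracket}
\sum_l\tilde\omega_l\{G(x_k,\epsilon_l+h_{kl})-G(x_k,\epsilon_l)\}
\end{equation}
has conditional mean $\dot G(x_k)\sum_l\tilde\omega_lh_{kl}+o(n^{-1/2})$ and variance $o(1/n)$, uniformly in $k$. Fix $T,\varepsilon>0$, and cover the ball $\|\delta\|\le Tn^{-1/2}$ by a fixed number of balls of radius $\varepsilon n^{-1/2}$. If $\hat\delta$ lies in the ball with centre $\delta'$, monotonicity places $\sum_l\tilde\omega_l\Delta_{kl}$ between the two sums \eqref{bracket} with $h_{kl}=(u_k-u_l)^\top\delta'\pm C\varepsilon n^{-1/2}$. On the event $\|\hat\delta\|\le Tn^{-1/2}$, the left side of \eqref{sh1} is therefore at most $C\varepsilon^2+o_P(1)$. This proves \eqref{sh1}.

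On the same event, $|\Delta_{kl}|\le G(x_k,\epsilon_l+CTn^{-1/2})-G(x_k,\epsilon_l-CTn^{-1/2})$. Then \eqref{sh2} follows from \eqref{diff} and Markov's inequality.
\end{proof}

\subsection{The capped fitted values}

We write $O^*(b_n)$ for a term which is $O_P(K^cb_n)$ for some constant $c$. Since $K$ is logarithmic in $1/\eta$, we have $O^*(\eta^{c'})=o_P(1)$ for every $c'>0$. The bounds below come from conditional second moments and from finitely many $O_P(1)$ variables that do not depend on $j$. They may therefore be summed over the pairs $(i,j)$. The functions $\varphi_j$, $0\le j\le K$, and their first two derivatives are bounded by $CK^2$. Put
\[
\mathring L_k^{ij}=\sum_{l\in S}H_{kl}\gamma_{li}\{\varphi_j(\epsilon_l)-E\varphi_j(\epsilon)\}.
\]

\begin{lem}\label{lem:cap}
For each pair $(i,j)$ of Step 2, $\|\tau^{ij}\|=O^*(\sqrt{\eta n})$. If the $\rho_k$ are $\cD$-measurable and bounded by $CK^c$, then
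\[
\Big\|\sum_k\bar a_k\rho_k(\tau_k^{ij}-\mathring L_k^{ij})\Big\|=O^*(\eta^{1/4}\sqrt n).
\]
\end{lem}

\begin{proof}
We drop the superscripts, and in this proof $\epsilon$ stands for $(\epsilon_l)_{l\in S_r}$. We have $L(e)=M\varphi_j(e)$, where $\varphi_j$ acts coordinatewise and the $\cD$-measurable matrix $M$ annihilates constant vectors. It satisfies $\|M\|\le C$ and $\|M\|_F^2\le C\tr H\le C\eta n$. For a fixed vector $h$ and a uniform permutation $\sigma$,
\begin{equation}\label{perm}
E(M\sigma h)=0,\qquad E\|M\sigma h\|^2\le\frac{\|M\|_F^2\|h\|^2}{n_r-1}\le C\eta\|h\|^2 .
\end{equation}

\emph{From residuals to errors.} Let $h=\varphi_j(e)-\varphi_j(\epsilon)$. Then $\|h\|=O^*(1)$, and $h_l=-\varphi_j'(\epsilon_l)u_l^\top\hat\delta+O^*(1/n)$ uniformly in $l$. For each coordinate $i'$ of $u$, we split $\varphi_j'(\epsilon_l)u_{li'}$ into its conditional mean and a centred part. The image by $M$ of the centred part is $O^*(\|M\|_F)$. The image of the mean is $O^*(\eta^{1/4}\sqrt n)$, by Lemma~\ref{lem:H} for the polynomials $\gamma_iu_{i'}$ and $\gamma_i$. As $1/n\le\eta$, we get $\|Mh\|=O^*(\eta^{1/4})$.

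Let $\tau(\epsilon)$ be \eqref{tau} computed with $\epsilon$ in place of $e$. Since $\chi$ is $1$-Lipschitz, \eqref{perm} now gives $\|\tau-\tau(\epsilon)\|=O^*(\eta^{1/4})$.

\emph{The linear part.} Put $\varrho(t)=\chi(t)-t$. Then
\[
\tau(\epsilon)=L(\epsilon)-\frac1n\sum_mL(\sigma_m\epsilon)+Q,\qquad Q=\varrho\{L(\epsilon)\}-\frac1n\sum_m\varrho\{L(\sigma_m\epsilon)\}.
\]
The second term of $\tau(\epsilon)$ has norm $O^*(\eta^{1/2})$, by \eqref{perm} and the independence of the permutations. The vector $L(\epsilon)-\mathring L$ equals $H\gamma_i$ times a scalar which is $O^*(n^{-1/2})$. Hence
\begin{equation}\label{taudec}
\|\tau-\mathring L-Q\|=O^*(\eta^{1/4}).
\end{equation}
Since $|\varrho(t)|\le|t|$, both $\|\mathring L\|$ and $\|Q\|$ are $O^*(\sqrt{\eta n})$. This proves the first claim.

\emph{The capping error.} Given the permutations, each $\sigma_m\epsilon$ has the same law as $\epsilon$. For any $\cD$-measurable vector $\alpha$, it follows that
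\[
E\{(\alpha^\top Q)^2\mid\cD\}\le4\Var(Y\mid\cD),\qquad Y=\sum_k\alpha_k\varrho\{(MX)_k\},
\]
where the $X_l=\varphi_j(\epsilon_l)-E\varphi_j(\epsilon_l)$ are independent and bounded by $2K$. We have $\varrho'(0)=0$ and $|\varrho''|\le K^4$. If $X_l$ is replaced by an independent copy, Taylor's formula bounds the change in $Y$ by
\[
4K\Big|\sum_k\alpha_k\varrho'\{(MX)_k\}M_{kl}\Big|+8K^6\sum_k|\alpha_k|M_{kl}^2 .
\]
Moreover,
\begin{align*}
\sum_lE\Big[\Big(\sum_k\alpha_k\varrho'\{(MX)_k\}M_{kl}\Big)^2\Bigm|\cD\Big]&\le4K^{10}\|M\|^2\sum_{k,l}\alpha_k^2M_{kl}^2,\\
\sum_l\Big(\sum_k|\alpha_k|M_{kl}^2\Big)^2&\le\|M\|^2\sum_{k,l}\alpha_k^2M_{kl}^2 .
\end{align*}
The Efron--Stein inequality (Boucheron et al., 2013, Theorem~3.1) bounds the variance by half the sum of the expected squared changes. Thus $\Var(Y\mid\cD)\le CK^{12}\sum_{k,l}\alpha_k^2M_{kl}^2$. We take for $\alpha_k$ each coordinate of $\rho_k\bar a_k$ in turn, and we add. Since $\|\bar a_k\|\le C$, this gives $\|\sum_k\bar a_k\rho_kQ_k\|=O^*(\|M\|_F)=O^*(\sqrt{\eta n})$. The second claim follows from \eqref{crude} and \eqref{taudec}.
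\end{proof}

\subsection{End of the proof}

We write $\sum_{k\in S_m}\bar a_kG_{k,l(k)}=T_1+T_2+T_3$, where
\[
T_1=\sum_{k\in S_m}\bar a_k\sum_l\tilde\omega_lG_{kl},\qquad T_2=\sum_{k\in S_m}\bar a_k\sum_l(\psi_{kl}-\tilde\omega_l)G_{kl},\qquad T_3=Z\{(G_{kl})\}.
\]

\emph{The term $T_1$.} By \eqref{delta}, \eqref{crude} and \eqref{sh1}, $T_1$ equals the left side of \eqref{lin1} up to $o_P(\sqrt n)$. Here $\kappa_n$ is given by \eqref{kappa}, with $\hat\omega,\hat u,\hat J$ in place of their limits. Lemma~\ref{lem:lin} gives
\begin{equation}\label{T1}
T_1=\begin{pmatrix}\sum_l\Psi_l\\0\end{pmatrix}+o_P(\sqrt n).
\end{equation}

\emph{The term $T_2$.} Let $\mu$ and $\Gamma$ be the mean and the covariance matrix of $\varphi(\epsilon)$. Put $W=(\Gamma+K^{-1}I)^{-1}$ and $D=E\varphi'(\epsilon)$. Integration by parts gives $D=E[\{\varphi(\epsilon)-\mu\}s(\epsilon)]$. By \eqref{delta} and Chebyshev's inequality, $\hat\mu$, $\hat\Gamma$ and $\hat D$ are within $O^*(n^{-1/2})$ of these values. The same holds for $\hat W$, since $\|\hat W-W\|\le K^2\|\hat\Gamma-\Gamma\|$. Let
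\[
\hat\Lambda_k=\sum_l\tilde\omega_lG_{kl}\{\varphi(e_l)-\hat\mu\},\qquad\Lambda(x)=E[G(x,\epsilon)\{\varphi(\epsilon)-\mu\}].
\]
Then $\sum_k\|\hat\Lambda_k-\Lambda(x_k)\|^2=O^*(1)$. Indeed, \eqref{sh2} lets us replace $G_{kl}$ by $G(x_k,\epsilon_l)$. Replacing next $\varphi(e_l)-\hat\mu$ by $\varphi(\epsilon_l)-\mu$ costs $O^*(n^{-1/2})$, uniformly in $k$. What remains has conditional mean $\Lambda(x_k)$ and total variance $O(K/n)$.

By \eqref{psi}, $T_2=\sum_{(i,j)}\sum_{k\in S}\bar a_k\hat\rho_k^{ij}\tau_k^{ij}$, where
\[
\hat\rho_k^{0j}=(1-r_k)(\hat W\hat\Lambda_k)_j/\hat\omega,\qquad
\hat\rho_k^{i0}=(1-r_k)\,\hat\Lambda_k^\top\hat W\hat D\,\{\hat J^{-1}(u_k-\hat u)\}_i .
\]
Define $\rho_k^{ij}$ in the same way from $\Lambda(x_k)$, $W$ and $D$. These coefficients are $\cD$-measurable and bounded by $CK^c$, and $\|\hat\rho^{ij}-\rho^{ij}\|=O^*(1)$. Replacing $\hat\rho^{ij}$ by $\rho^{ij}$ costs at most $C\|\hat\rho^{ij}-\rho^{ij}\|\,\|\tau^{ij}\|=O^*(\sqrt{\eta n})$. By Lemma~\ref{lem:cap}, we may then replace $\tau^{ij}$ by $\mathring L^{ij}$. Up to $o_P(\sqrt n)$, $T_2$ is thus the left side of \eqref{lin2} with
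\[
\kappa_n(x,e)=(1-r)\begin{pmatrix}G_K(x,e)/\hat\omega\\ \{\varphi_0(e)-E\varphi_0(\epsilon)\}\,E\{G_K(x,\epsilon)s(\epsilon)\}\,\hat J^{-1}(u-\hat u)\end{pmatrix},
\]
where $G_K(x,e)=\Lambda(x)^\top W\{\varphi(e)-\mu\}$.

The function $G_K(x,\cdot)$ is a ridge regression fit of $G(x,\cdot)$. Therefore
\[
E(G_K-G)^2(x,\epsilon)\le\pi_K(x)=\min_{c\in\mathbb R^K}\Big(E[G(x,\epsilon)-c^\top\{\varphi(\epsilon)-\mu\}]^2+\frac{\|c\|^2}K\Big).
\]
Polynomials in $\tanh$ are dense in $L^2(F_\epsilon)$, so $\pi_K(x)$ decreases to zero as $K\to\infty$. For a fixed $K_0$, the function $\pi_{K_0}$ is bounded and $P$-a.e.\ continuous. Hence $P_n\pi_K\le P\pi_{K_0}+o_P(1)$, and letting $K_0\to\infty$ shows that $P_n\pi_K=o_P(1)$. Also $s\in L^2(F_\epsilon)$, and $\varphi_0$ tends to the identity in $L^2(F_\epsilon)$. Lemma~\ref{lem:lin} applies and gives
\begin{equation}\label{T2}
T_2=\begin{pmatrix}0\\\sum_la_l\Psi_l\end{pmatrix}+o_P(\sqrt n).
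\end{equation}

\emph{The term $T_3$.} Given $\varepsilon>0$, choose a finite linear combination $h$ of the $\Theta_j$ such that $\iint(G-h)^2dP\,dF_\epsilon<\varepsilon$. We apply the second bound of Lemma~\ref{lem:round} to the components of $h$, and the first to the remainder. Since $\psi_{kl}\le2\tilde\omega_l$,
\[
\frac1nE_I\|T_3\|^2\le o_P(1)+\frac Cn\sum_{k,l}\tilde\omega_l\{G_{kl}-h(x_k,e_l)\}^2
\le o_P(1)+\frac Cn\sum_{k,l}\tilde\omega_l(G-h)^2(x_k,\epsilon_l).
\]
The last step uses \eqref{sh2} and the fact that $h$ is Lipschitz. The last term has conditional mean at most $C\varepsilon+o_P(1)$, where $C$ does not depend on $h$. By Markov's inequality, $T_3=o_P(\sqrt n)$.

The first coordinate of $T_2+T_3$ is $n\{\hat\theta(g^*)-\hat\theta_{FE}(g)\}$, which proves the first equality in \eqref{res1}. Adding \eqref{T1}, \eqref{T2} and $T_3$ gives \eqref{bal}. Its first coordinate completes \eqref{res1}, and the others give \eqref{res2}. \qed

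For Corollary~\ref{cor1}, note that given $\cD$ the variables $\ell_k-g(x_k,y_k)$, $k\in U$, are independent and centred, with bounded variances. Hence $\theta_N(\ell)-\theta_N(g)=O_P(N^{-1/2})=o_P(n^{-1/2})$. Also $|\hat V^{1/2}(g^*)-\hat V^{1/2}(\ell)|\le\hat V^{1/2}(g^*-\ell)=o_P(n^{-1/2})$. We conclude by \eqref{res1} and Slutsky's lemma. \qed

\section{Proof of Theorem~\ref{thm2}}

The idea is that the replicates can be reproduced on a fine partition of the values only if almost every non-respondent is nearly parallel to some respondent, after a normalization of the $a_k$. Independent response makes this unlikely unless $R_e$ is small.

Put $b_k=(I+AA^\top)^{-1/2}a_k$. Then $\sum_kb_kb_k^\top\preceq I$, $\|b_k\|\le1$ and $\sum_k\|b_k\|^2=R_e$. Let $\hat b_l=b_l/\|b_l\|$, with $\hat b_l=0$ if $b_l=0$. Put $c_{kl}=b_k^\top\hat b_l$ and $s_k^2=\sum_lc_{kl}^2$. Since $\sum_kc_{kl}^2\le1$, we have $\sum_ks_k^2\le n$ and $\sum_ks_k\le n$.

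In this proof $K$ is a fixed integer. Partition the line into intervals $I_1,\ldots,I_K$ of probability $1/K$, and let $X_{kj}=1(y_k^*\in I_j)-1/K$. Define
\[
Y_j=\sum_{k\in S_m}X_{kj}b_k-\frac{1-p}p\sum_{l\in S_r}X_{lj}b_l,\qquad U_j=\sum_{l\in S_r}X_{lj}\hat b_l .
\]
By \eqref{simple}, $Y_j=\sum_k(g_k^*-\ell_k)b_k$ for $g=1(y\in I_j)$. The hypothesis gives $\|Y_j\|^2=o_P(n)$. As $\|Y_j\|^2\le Cn$ always, $E\|Y_j\|^2=o(n)$. Also $\sum_jE\|U_j\|^2\le n$, and therefore $E\sum_jY_j^\top U_j=o(n)$.

We now evaluate this expectation. By independence, the respondents contribute $-(1-p)(1-1/K)\sum_l\|b_l\|$. Since $\sum_jU_j=0$, a non-respondent $k$ with $y_k^*\in I_j$ contributes $b_k^\top U_j$. Whatever the imputation rule, we obtain
\begin{equation}\label{dual}
(1-p)\Big(1-\frac1K\Big)\sum_k\|b_k\|\le\sum_kE\Big\{(1-r_k)\max_jb_k^\top U_j\Big\}+o(n).
\end{equation}

Given the response indicators $r$, the sum $b_k^\top U_j=\sum_{l\in S_r}c_{kl}X_{lj}$ has independent centred terms, and $E|X_{lj}|^i\le1/K$ for $i\ge2$. Let $m$ be an even integer. In the expansion of the $m$-th moment, only the terms in which every index is repeated survive. Hence, for a constant $C_m$ depending only on $m$,
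\[
\sum_jE\{(b_k^\top U_j)^m\mid r\}\le\sum_{l\in S_r}|c_{kl}|^m+C_ms_k^m/K .
\]
Put $M_k=\max_lr_l|c_{kl}|$. Then $(\sum_{l\in S_r}|c_{kl}|^m)^{1/m}\le M_k^{1-2/m}s_k^{2/m}\le M_k+2s_k/m$, so that
\begin{equation}\label{max}
E\Big(\max_jb_k^\top U_j\Bigm|r\Big)\le M_k+\{2/m+(C_m/K)^{1/m}\}s_k .
\end{equation}

For $b_k\ne0$, let $N_k$ be the number of indices $l$ with $|c_{kl}|>\|b_k\|/2$. These indices include $k$, and $N_k\|b_k\|^2\le4s_k^2$. We always have $M_k\le\|b_k\|$, and $M_k\le\|b_k\|/2$ if none of these $N_k$ units responds. Thus
\begin{equation}\label{gap}
E\{(1-r_k)M_k\}\le(1-p)\|b_k\|-\tfrac12\|b_k\|(1-p)^{N_k}.
\end{equation}
Assume $R_e>0$. From $\|b_k\|\ge\|b_k\|^2$ and Jensen's inequality with the weights $\|b_k\|^2/R_e$, we get $\sum_k\|b_k\|(1-p)^{N_k}\ge R_e(1-p)^{4n/R_e}$. Inserting \eqref{max} and \eqref{gap} in \eqref{dual} gives
\[
\frac{R_e}{2n}(1-p)^{4n/R_e}\le\frac1K+\frac2m+\Big(\frac{C_m}K\Big)^{1/m}+o(1).
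\]
Let $n\to\infty$, then $K\to\infty$, then $m\to\infty$. The left side is a positive increasing function of $R_e/n$, so $R_e/n\to0$. \qed

\section{Proof of Theorem~\ref{thm3}}

\emph{Part (i).} Assumption (H1) is immediate, (H3) follows from Proposition~\ref{prop1}(i), and $R_e\le R=o(n)$. The $\ell_k$ are i.i.d.\ with a finite variance $\sigma_\ell^2>0$. Since $n/N\to0$, $\sqrt n\{\hat\theta(\ell)-\theta_N(\ell)\}$ tends in distribution to $N(0,\sigma_\ell^2)$. Let $s_\ell^2=n^{-1}\sum_k\{\ell_k-\hat\theta(\ell)\}^2$. Given the $\ell_k$, the quantity $n\hat V(\ell)$ is an average of $R$ independent variables with mean $s_\ell^2$ and second moment at most $Cs_\ell^4$. It thus tends to $\sigma_\ell^2$ in probability, and Corollary~\ref{cor1} applies.

\emph{Part (ii).} We work along a subsequence on which $R\ge c_0n$ with $c_0>0$, and we fix $\varepsilon'\in(0,1)$. We first show that the naive interval for a small proportion is short for every possible file. This is the union bound used for restricted isometries (Baraniuk et al., 2008).

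Let $h$ be the indicator of a subset of $S$, and $\bar h=\hat\theta(h)\in(0,1)$. The ratio $n\hat V(h)/\{\bar h(1-\bar h)\}$ is the average of $R$ independent squares of variables with variance one. These variables are uniformly sub-Gaussian by Hoeffding's lemma. By Bernstein's inequality, the ratio exceeds $1+x$ with probability at most $\exp\{-c_1R\min(x,x^2)\}$, where $c_1>0$ depends only on the law of $\zeta_{kb}$. There are $2^n$ subsets, and at most $(\mathrm e/\delta)^{\delta n}$ of them have $\bar h\le\delta$. Hence there are constants $C$ and $\delta\in(0,1/2)$ such that, with probability tending to one, all the indicators satisfy
\begin{equation}\label{rip}
n\hat V(h)\le C,\qquad\text{and}\qquad n\hat V(h)\le(1+\varepsilon')\bar h(1-\bar h)\quad\text{if }\bar h\le\delta .
\end{equation}
This includes $\bar h\in\{0,1\}$, for which $\hat V(h)=0$.

Next choose $t$ with $\Phi(t)=\delta/2$, and put $\sigma_0^2=\Phi(t)\{1-\Phi(t)\}$. Consider the densities proportional to $\exp\{-y^2/2+\vartheta T(y)\}$, where $T$ is smooth and bounded, with a bounded derivative. After centring, they satisfy (H2). Let $\theta=\Pr_\vartheta(y\le t)$. The information for $\vartheta$ is $\Var_\vartheta(T)$, and $d\theta/d\vartheta=\operatorname{Cov}_\vartheta\{T,1(y\le t)\}$. Take $T$ close enough to $1(y\le t)$ in $L^2(\Phi)$, and restrict $\vartheta$ to a small compact interval around zero. Then $\theta$ is a smooth parameter for the family, and its information $\mathcal I(\theta)$ satisfies
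\[
\mathcal I(\theta)^{-1}\ge\sigma_0^2/(1+\varepsilon'),\qquad\text{while}\qquad\theta<\delta,\quad\theta(1-\theta)<(1+\varepsilon')\sigma_0^2 .
\]
Let $g=1(y\le t)$, so that $\theta_N(g)=\theta+o_P(n^{-1/2})$. Outside an event of probability tending to zero, coverage implies $|\hat\theta(g^*)-\theta|\le Cn^{-1/2}$ by the first part of \eqref{rip}. The second part then applies to $g^*$, and gives
\begin{equation}\label{short}
\sqrt n\,|\hat\theta(g^*)-\theta|\le c_\alpha(1+\varepsilon')^{3/2}\sigma_0 .
\end{equation}

Finally, give $\theta$ the uniform prior on its range. Its posterior, given the observed data, the replicate weights and the randomness of the rule, depends only on the $n_r$ observed values, and $n_r/n\to p$. The Bernstein--von Mises theorem (van der Vaart, 1998, Theorem~10.1) applies to this exponential family. Under each interior $\theta$, it states that the total variation distance between the posterior and a normal law with variance $\{n_r\mathcal I(\theta)\}^{-1}$ tends to zero in probability. Whatever the value of $\hat\theta(g^*)$, the posterior probability of \eqref{short} is therefore at most
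\[
2\Phi\{c_\alpha(1+\varepsilon')^2\sqrt p\}-1+o_P(1).
\]
By bounded convergence, the upper limit of the coverage probability averaged over the prior is at most $2\Phi\{c_\alpha(1+\varepsilon')^2\sqrt p\}-1$. By Fatou's lemma, the lower limit of the coverage probability satisfies the same bound for some fixed $\theta$. It remains to take $\varepsilon'$ small enough. \qed

\end{document}
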